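# Asymptotic Theory for the Domination Number of Class Cover Catch Digraphs from Sequentially Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Wierman and Xiang proved a Strong Law of Large Numbers (SLLN) for the domination number of class cover catch digraphs (CCCDs) induced by independent samples on the line. We extend their law to dependent data in $\mathbf R^d$, where each observation is drawn from a density that may depend on all earlier observations. If the class sizes satisfy $m/n\to r\in(0,\infty)$, it suffices that these conditional densities are uniformly $o(n)$ and that their averages within each class converge in $L^1$. The bound $o(n)$ cannot be relaxed to any fixed multiple of $n$.

The law also holds, with no mixing assumption, for every stationary ergodic sequence of pairs having a conditional density given its past. Ergodicity alone is not sufficient. Both laws follow from a distribution-free finite-sample inequality.

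**Keywords:** Class Cover Catch Digraph, Domination Number, Strong Law of Large Numbers, Adaptive Sampling, Ergodic Theorem

## 1 Introduction

This article replaces the independence assumption in the SLLN of Wierman and Xiang [12, 13] by conditions on conditional distributions, in every dimension. The rest of this Introduction describes the sampling model and defines the domination number. Section 2 reviews earlier work. Section 3 states and proves the SLLN for dependent data, and Section 4 treats stationary ergodic data. Section 5 gives examples showing the limits of the hypotheses, and Section 6 lists open problems.

### 1.1 Pattern Classification with Sequential Data

In supervised classification one observes points from a target class $\mathcal X$ and a non-target class $\mathcal Y$. The observations are often dependent. They may form a time series, or an experimenter may decide where to sample next after inspecting the data already collected.

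A *labelled point* is an element of $\mathbf R^d\times\{\mathcal X,\mathcal Y\}$. A *sequential sample* of size $N$ consists of random labelled points $Z_1,\dots,Z_N$, adapted to a filtration $(\mathcal F_i)_{i\ge 0}$, such that each $Z_i$ has a conditional density $p_i=(p_{i,\mathcal X},p_{i,\mathcal Y})$ given $\mathcal F_{i-1}$. Thus
$$P(Z_i\in B\times\{\mathcal X\}\mid\mathcal F_{i-1})=\int_B p_{i,\mathcal X}(x)\,dx,$$
and similarly for $\mathcal Y$. The *average density* is the random $\mathbf R_+^2$-valued function
$$f_N=\frac1N\sum_{i=1}^N p_i .$$

We write $|x|$ for the Euclidean norm and $|(a,b)|_1=|a|+|b|$. The symbol $\|\cdot\|$ denotes the $L^1$ norm of a function or the total variation norm of a measure.

### 1.2 The Class Cover Problem

Given a finite configuration of labelled points, the *covering ball* of an $\mathcal X$ point is the largest open Euclidean ball centered there that contains no $\mathcal Y$ point. The CCCD has the $\mathcal X$ points as vertices, with an arc from $x$ to $x'$ when $x'$ lies in the covering ball of $x$. A vertex *dominates* itself and its out-neighbors.

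The *domination number* $\Gamma$ is the least size of a set of vertices that dominates all vertices. Finding such a set is the class cover problem of Cannon and Cowen [2]. We write $\Gamma_N$ for a sample of size $N$, and $\Gamma_{n,m}$ when there are $n$ points of class $\mathcal X$ and $m$ of class $\mathcal Y$.

## 2 CCCDs from Independent Data

For uniform data on an interval, Priebe, DeVinney and Marchette [9] found the distribution of $\Gamma_{n,m}$. DeVinney and Wierman [4] then showed that $\Gamma_{n,m}/m\to g(r)$ a.s. when $m=\lfloor rn\rfloor$, where
$$g(r)=\frac{12r+13}{3(r+1)(4r+3)}.$$
Our starting point is the extension of this result in [12, 13].

**Theorem 2.1 (Wierman and Xiang).** *Let $d=1$, and let all observations be independent. Suppose the class densities $f_{\mathcal X},f_{\mathcal Y}$ are bounded and have finitely many discontinuities. If $m/n\to r\in(0,\infty)$, then*
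$$\frac{\Gamma_{n,m}}m\to\int g\Big(r\frac{f_{\mathcal Y}(x)}{f_{\mathcal X}(x)}\Big)f_{\mathcal Y}(x)\,dx\quad a.s.$$

In two and more dimensions, Ceyhan, Wierman and Xiang [3] proved a strong law for Poisson data and a weak law for independent data with bounded continuous densities. Mitsche and Penrose [8] proved strong laws for the domination number of random geometric graphs on independent points.

Dependence is a real obstacle for laws of this kind. Arlotto and Steele [1] showed that the strong law for the travelling salesman problem fails for some stationary ergodic sequences. They proved convergence of the mean for "locally uniform" processes, and pointed out the lack of a simple general criterion. We give such criteria for the domination number.

Our proof uses several known ideas. Bounding a functional between subadditive and superadditive versions is the method of Redmond and Yukich [10], and the cone argument goes back to Stone [11]. Poisson approximation through sums of conditional probabilities was developed by Freedman [6] and, for point processes, by Durrett and Resnick [5]. We apply that idea to many small cubes at once, with an exponential error bound that allows the approximating intensity to be chosen after the data are seen.

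## 3 Strong Law of Large Numbers (SLLN) for Dependent Data

For $u=(a,b)\in\mathbf R_+^2$, let $\Pi_u$ consist of independent Poisson processes of $\mathcal X$ and $\mathcal Y$ points on $[0,1)^d$, with intensities $a$ and $b$. Lemma 3.5 shows that
$$H(u)=\lim_{j\to\infty}j^{-d}\,E\,\Gamma(\Pi_{j^du})$$
exists and is continuous and homogeneous of degree one. Put $g_d(r)=H(1/r,1)$.

**Theorem 3.1.** *Let $d\ge1$. Consider a sequence of sequential samples on one probability space, the $k$-th having deterministic size $N\ge k$. Almost surely on the event that*
$$\frac1N\sum_{i=1}^N\iint_{|x-y|\le N^{-1/d}}|p_i(x)|_1\,|p_i(y)|_1\,dx\,dy\to0 \tag{D}$$
*and*
$$\sup_{|v|\le N^{-1/d}}\|f_N(\cdot+v)-f_N\|\to0,\qquad \lim_{R\to\infty}\limsup_{N}\int_{|x|>R}|f_N(x)|_1\,dx=0, \tag{S}$$
*we have*
$$\frac{\Gamma_N}{N}-\int H(f_N(x))\,dx\to0. \tag{1}$$

The samples may be initial segments of one sequence, or may be related in any other way. Condition (D) says that a typical observation cannot be predicted to within distance $N^{-1/d}$. It holds if $\max_i\sup_x|p_i(x)|_1=o(N)$, or if the $p_i$ belong to a fixed uniformly integrable family.

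Condition (S) concerns only the average density, and it holds whenever $f_N$ converges in $L^1$. The individual $p_i$ need no smoothness, and may favor arbitrarily fine sets determined by the earlier points.

**Corollary 3.2.** *Suppose $n$ points of class $\mathcal X$ and $m=m(n)$ points of class $\mathcal Y$ form a sequential sample, in which the class of each point is determined by the past. Let $m/n\to r\in(0,\infty)$. Suppose that almost surely (D) holds and the averages of the conditional densities within the two classes converge in $L^1$ to $f_{\mathcal X}$ and $f_{\mathcal Y}$, which may be random. Then*
$$\frac{\Gamma_{n,m}}m\to\int g_d\Big(r\frac{f_{\mathcal Y}(x)}{f_{\mathcal X}(x)}\Big)f_{\mathcal Y}(x)\,dx\quad a.s., \tag{2}$$
*where the integrand is zero when $f_{\mathcal X}(x)f_{\mathcal Y}(x)=0$.*

Independent samples from any two fixed densities satisfy these hypotheses. Comparison with [4] gives $g_1=g$, so Theorem 2.1 is a special case.

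The next corollary concerns adaptively chosen points observed with noise. This setting is related to the smoothed adaptive adversaries of [7], but here the conditional densities may be almost as large as $N$.

**Corollary 3.3.** *Let the $i$-th point of the sample of size $N$ be located at $c_i+\delta_N\eta_i$. Assume that its label and center $c_i$ are $\mathcal F_{i-1}$-measurable, that $c_i$ lies in a fixed bounded set, and that $\eta_i$ is independent of $\mathcal F_{i-1}$ with a fixed density. If the constants $\delta_N>0$ are bounded and $N\delta_N^d\to\infty$, then (1) holds almost surely.*

The proof has four phases. We first treat Poisson data, and then compare dependent data with Poisson data. Next we approximate the sum of the conditional laws by a piecewise constant intensity. Finally we pass to the limit.

Throughout, cubes are half-open and parallel to the axes, and $\gamma=1/(4d)$. The letters $C,c$ denote positive constants depending only on $d$.

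### 3.1 Poisson Data

Fix a configuration and a cube $Q$, and ignore all points outside $Q$. Let $n(Q)$ be the number of $\mathcal X$ points in $Q$. Call such a point $x$ *enclosed* if every open ball that contains $x$ and no $\mathcal Y$ point of $Q$ lies in $Q$. Define:

- $\varphi^-(Q)$, the least number of $\mathcal X$ points of $Q$ that dominate all enclosed points;
- $\varphi^+(Q)$, the domination number when the radius at each $x$ is reduced, if necessary, to $\operatorname{dist}(x,Q^c)$.

Both are unchanged by translating or dilating the cube together with its points.

**Lemma 3.4.** *We have $0\le\varphi^-(Q)\le\varphi^+(Q)\le n(Q)$, and $\varphi^+(Q)-\varphi^-(Q)$ is at most the number of $\mathcal X$ points of $Q$ that are not enclosed. If the configuration has $n$ points of class $\mathcal X$ and the cubes $Q_j$ are disjoint, then*
$$\sum_j\varphi^-(Q_j)\le\Gamma\le n-\sum_j\big(n(Q_j)-\varphi^+(Q_j)\big). \tag{3}$$
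*If the $Q_j$ partition a cube $Q$, then*
$$\sum_j\varphi^-(Q_j)\le\varphi^-(Q)\le\varphi^+(Q)\le\sum_j\varphi^+(Q_j).$$

*Proof.* Reducing radii only removes arcs, so $\varphi^-\le\varphi^+$. A covering ball that contains an enclosed point lies in $Q$ and is therefore not reduced. Adding the non-enclosed points to a set attaining $\varphi^-$ gives the bound on $\varphi^+-\varphi^-$.

The reduced radii in $Q_j$ are at most the true radii, and at most the reduced radii in any larger cube. Both upper bounds follow by taking unions of dominating sets, and adding in (3) the $\mathcal X$ points outside the cubes.

For the lower bounds, let $x$ be enclosed in $Q_j$. It is then enclosed in any larger cube. Any covering ball of the larger configuration that contains $x$ lies in $Q_j$. Its center thus belongs to $Q_j$, and still dominates $x$ when the points outside $Q_j$ are ignored. Hence a set attaining $\Gamma$ or $\varphi^-(Q)$ has at least $\varphi^-(Q_j)$ points in $Q_j$. $\square$

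Let $h^\pm(u)$ be the expectation of $\varphi^\pm([0,1)^d)$ for the configuration $\Pi_u$.

**Lemma 3.5.** *The limit $H$ exists and is continuous and homogeneous of degree one. It satisfies $0\le H(a,b)\le a$, and $H(a,b)>0$ exactly when $ab>0$. For $u,v\in\mathbf R_+^2$ and $M\ge1$,*
$$h^-(u)\le H(u)\le h^+(u)\le h^-(u)+C|u|_1^{1-\gamma}, \tag{4}$$
$$|H(u)-H(v)|\le CM^{-\gamma}|u|_1+2M|u-v|_1. \tag{5}$$

*Proof.* Write $W=[0,1)^d$, $u=(a,b)$ and $k=a+b$. We first show that $h^+(u)-h^-(u)\le Ck^{1-\gamma}$. This is trivial for $k\le1$, so let $k>1$.

Cover $\mathbf R^d$ by finitely many closed cones with apex $0$ and nonempty interior, such that any two vectors in one cone make an angle of at most $\pi/3$. Suppose each cone, translated to $x$, contains a $\mathcal Y$ point at distance less than $\frac12\operatorname{dist}(x,W^c)$ from $x$. We claim that $x$ is enclosed.

Indeed, let an open ball with center $z$ and radius $\rho$ contain $x$ and no $\mathcal Y$ point. Choose the point $y$ from a cone containing $z$, and put $s=|y-x|$ and $t=|z-x|$. Then
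$$t^2<\rho^2\le|z-y|^2\le t^2+s^2-ts.$$
Thus $t<s$ and $\rho\le s$. The ball lies within distance $2s$ of $x$, and hence in $W$.

A point at $x$ therefore fails to be enclosed with probability at most $C\exp(-cb\operatorname{dist}(x,W^c)^d)$. Integration over $x$ gives $h^+(u)-h^-(u)\le Cab^{-1/d}$, which suffices when $b\ge\sqrt k$.

When $b<\sqrt k$, divide $W$ into $j^d$ equal cubes. An $\mathcal X$ point whose reduced radius exceeds $\sqrt d/j$ dominates its whole small cube. Select one such point from each small cube that has one, and select all points of smaller or equal reduced radius than $\sqrt d/j$. This gives
$$h^+(u)\le j^d+Ca\,(j^{-1}+bj^{-d}).$$
For $j=\lceil k^{3/(4d)}\rceil$, the right side is at most $Ck^{1-\gamma}$.

Now put $I_j=j^{-d}[h^-(j^du),h^+(j^du)]$. Lemma 3.4 gives $I_{jj'}\subset I_j\cap I_{j'}$. The lengths of these intervals tend to zero, locally uniformly in $u$, so they have exactly one common point. Since $j^{-d}E\Gamma(\Pi_{j^du})\in I_j$, the limit $H(u)$ exists and equals this point. This proves (4).

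Couple $\Pi_u$ and $\Pi_v$ through a common part $\Pi_{u\wedge v}$ and independent extra points, whose expected number is $|u-v|_1$. The values of $\varphi^\pm$ agree if there are no extra points, and otherwise differ by at most the total number of points. Hence
$$|h^\pm(u)-h^\pm(v)|\le(|u|_1+1)|u-v|_1. \tag{6}$$
So $H$ is a locally uniform limit of continuous functions. By its definition, $H(j^du)=j^dH(u)$ for positive integers $j$. Homogeneity follows for $d$-th powers of positive rationals, and then for all positive factors by continuity.

Inequality (5) is trivial for $u=0$. Otherwise, rescale so that $|u|_1=M$ and combine (4) with (6). Finally, an enclosed point exists with positive probability if $ab>0$, and never if $ab=0$. This gives the assertion about positivity. $\square$

### 3.2 Comparison with Poisson Data

For use in Section 4, we now allow points to arrive in batches, and we do not assume that densities exist. Let $\xi_1,\dots,\xi_N$ be adapted random configurations, each with at most $\ell$ labelled points, regarded as counting measures. Put
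$$\mu_i=E[\xi_i\mid\mathcal F_{i-1}],\qquad\Lambda_i=\mu_1+\dots+\mu_i,\qquad\Lambda=\Lambda_N.$$
For a measure $\mu$ on labelled points and $B\subset\mathbf R^d$, let $\mu[B]\in\mathbf R_+^2$ be the pair of masses that the two classes give to $B$, and let $\mu(B)$ be their sum. For a finite family $\mathcal B$ of disjoint cubes, define
$$A_i(\mathcal B)=\sum_{B\in\mathcal B}\Big(\mu_i(B)\min\{1,\mu_i(B)\}+E\big[\xi_i(B)I_{\{\xi_i(B)\ge2\}}\mid\mathcal F_{i-1}\big]\Big).$$
This quantity does not increase when cubes are subdivided or discarded, or when points are removed from the batch.

We write $\mathcal P_\lambda$ for a Poisson process with intensity measure $\lambda$. We use Azuma's inequality in the following form: a sum of $N$ martingale differences, each bounded by $b$ in absolute value, exceeds $b\sqrt{2Ns}$ with probability at most $e^{-s}$.

**Lemma 3.6.** *Let $\lambda$ be a deterministic finite measure on labelled points, and let $\mathcal Q$ be a finite family of disjoint cubes. Let $F=\sum_{Q\in\mathcal Q}\psi_Q$, where $\psi_Q$ is a measurable function of the configuration in $Q$ with values in $[0,K]$. For $s>0$, with probability at least $1-2e^{-s}$,*
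$$F(\xi_1+\dots+\xi_N)\ge EF(\mathcal P_\lambda)-K\Big(\|\Lambda-\lambda\|+2\sum_iA_i(\mathcal Q)+8\ell\sqrt{Ns}\Big).$$

*Proof.* We replace the Poisson process by the data, one batch at a time. Put
$$\nu_i=(\lambda-\Lambda_i)_+,\qquad\mu_i'=\nu_{i-1}-\nu_i,$$
where $\nu_0=\lambda$. Both measures are $\mathcal F_{i-1}$-measurable, and $0\le\mu_i'\le\mu_i$.

Retain each point $z$ of $\xi_i$ with probability $(d\mu_i'/d\mu_i)(z)$, using auxiliary independent uniform variables. Adjoin these variables to the filtration at stage $i$. This changes none of the $\mu_i$ or $A_i$. The retained batch $\xi_i'$ has conditional mean $\mu_i'$.

Let $E'$ denote expectation over a fresh Poisson process only, and define
$$V_i=E'F(\xi_1'+\dots+\xi_i'+\mathcal P_{\nu_i}).$$
Then $V_0=EF(\mathcal P_\lambda)$. For fixed $i$, the function
$$G_Q(\zeta)=E'\psi_Q(\xi_1'+\dots+\xi_{i-1}'+\mathcal P_{\nu_i}+\zeta)$$
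is $\mathcal F_{i-1}$-measurable, takes values in $[0,K]$, and depends only on the points of $\zeta$ in $Q$. Since $\nu_{i-1}=\nu_i+\mu_i'$, superposition of Poisson processes gives
$$V_i-V_{i-1}=\sum_Q\big(G_Q(\xi_i')-E'G_Q(\mathcal P_{\mu_i'})\big).$$
Comparing both terms with $G_Q(\emptyset)$ shows that $|V_i-V_{i-1}|\le2K\ell$.

For every configuration $\zeta$,
$$\Big|G_Q(\zeta)-G_Q(\emptyset)-\sum_{z\in\zeta}\big(G_Q(\{z\})-G_Q(\emptyset)\big)\Big|\le2K\zeta(Q)I_{\{\zeta(Q)\ge2\}}.$$
The sum over $z$ has the same conditional mean for $\zeta=\xi_i'$ as for $\zeta=\mathcal P_{\mu_i'}$. Also, a Poisson variable $J$ of mean $a$ satisfies
$$E\big[JI_{\{J\ge2\}}\big]=a(1-e^{-a})\le a\min\{1,a\}.$$
It follows that
$$\big|E[V_i-V_{i-1}\mid\mathcal F_{i-1}]\big|\le2KA_i(\mathcal Q).$$
By Azuma's inequality, with probability at least $1-e^{-s}$,
$$V_N\ge V_0-2K\sum_iA_i(\mathcal Q)-4K\ell\sqrt{2Ns}.$$

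Let $D$ be the total number of discarded points. The conditional means of the numbers discarded at the successive stages add up to
$$\|\Lambda\|-\|\lambda\|+\|\nu_N\|=\|(\Lambda-\lambda)_+\|.$$
Hence $D\le\|(\Lambda-\lambda)_+\|+\ell\sqrt{2Ns}$ with probability at least $1-e^{-s}$. Adding one point changes $F$ by at most $K$, so
$$F(\xi_1+\dots+\xi_N)\ge V_N-K\|(\lambda-\Lambda)_+\|-KD.$$
Combining these bounds proves the lemma, since $5\sqrt2<8$. $\square$

### 3.3 Piecewise Constant Approximation

Let $\mu^{\mathcal B}$ be obtained from $\mu$ by spreading the mass of each class uniformly within each cube of $\mathcal B$, and deleting the mass outside these cubes. We use the same notation for densities and for measures on $\mathbf R^d$. The following inequality makes no assumption on the joint law of the batches.

**Theorem 3.7.** *Let $\Gamma$ be the domination number of $\xi_1+\dots+\xi_N$, where the batches are adapted and have at most $\ell$ points each. Let $\mathcal B$ be a deterministic finite family of disjoint cubes, and put*
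$$T=\|\Lambda-\Lambda^{\mathcal B}\|+\sum_{i=1}^NA_i(\mathcal B).$$
*For any $M\ge1$ and $t>0$, with probability at least $1-5e^{-t}$,*
$$\frac1{\ell N}\Big|\Gamma-\sum_{B\in\mathcal B}H(\Lambda[B])\Big|\le C\bigg[M^{-\gamma}+\frac{MT}{\ell N}+M\Big(\frac{|\mathcal B|+t}{N}\Big)^{1/4}\bigg]. \tag{7}$$

*Proof.* Put $w=(|\mathcal B|+t)/N$. The left side of (7) is at most $1$, so we may assume that $Mw^{1/4}\le1$.

Let $\mathcal L$ be the set of measures $\lambda=\lambda^{\mathcal B}$ of total mass at most $\ell N$ for which both coordinates of every $\lambda[B]$ are integer multiples of $\ell M$. Each is specified by $2|\mathcal B|$ nonnegative integers with sum at most $N$. Thus, for every $y>0$,
$$|\mathcal L|\le e^{yN}(1-e^{-y})^{-2|\mathcal B|}\le\exp\big(yN+2|\mathcal B|/y\big).$$
Taking $y=\sqrt w$ gives $|\mathcal L|\le\exp(3N\sqrt w)$.

Fix $\lambda\in\mathcal L$ and put $K=2^dM$. Divide each $B$ with $\lambda(B)>0$ into $\lfloor(\lambda(B)/M)^{1/d}\rfloor^d$ equal cubes. The resulting cubes form a family $\mathcal Q$, and each has $\lambda$-mass between $M$ and $K$. Define
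$$F^-=\sum_{Q\in\mathcal Q}\min\{\varphi^-(Q),K\},\qquad F^+=\sum_{Q\in\mathcal Q}\min\{n(Q)-\varphi^+(Q),K\}.$$
By (3), $F^-\le\Gamma\le n-F^+$, where $n$ is the total number of $\mathcal X$ points.

Under $\mathcal P_\lambda$, truncation at $K$ lowers the mean of each term by at most
$$E(\mathcal P_\lambda(Q)-K)_+\le\sqrt{\lambda(Q)}\le M^{-\gamma}\lambda(Q).$$
Let $\lambda_{\mathcal X}$ be the total $\mathcal X$ mass of $\lambda$. By (4) and homogeneity,
$$EF^-(\mathcal P_\lambda)\ge\sum_BH(\lambda[B])-C\ell NM^{-\gamma},$$
$$EF^+(\mathcal P_\lambda)\ge\lambda_{\mathcal X}-\sum_BH(\lambda[B])-C\ell NM^{-\gamma}.$$

Apply Lemma 3.6 to $F^-$ and $F^+$ for every $\lambda\in\mathcal L$, with $s=t+3N\sqrt w\le4N\sqrt w$. All the resulting inequalities hold outside an event of probability at most $4e^{-t}$. Azuma's inequality also gives $n\le\Lambda_{\mathcal X}+\ell\sqrt{2Nt}$ outside an event of probability at most $e^{-t}$. Off these two events, simultaneously for all $\lambda\in\mathcal L$,
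$$\Big|\Gamma-\sum_BH(\lambda[B])\Big|\le C\ell NM^{-\gamma}+CM\Big(\|\Lambda-\lambda\|+\sum_iA_i(\mathcal B)+\ell Nw^{1/4}\Big).$$

Now choose $\lambda$ by rounding the coordinates of each $\Lambda[B]$ down to multiples of $\ell M$. Then $\|\Lambda^{\mathcal B}-\lambda\|\le2\ell NMw$. By (5), replacing $\lambda[B]$ with $\Lambda[B]$ in the sum costs at most $C\ell N(M^{-\gamma}+M^2w)$. Since $M^2w\le Mw^{1/4}$, inequality (7) follows. $\square$

### 3.4 The General Case

*Proof of Theorem 3.1.* Fix positive integers $L,R,M$. Let $\mathcal B$ consist of the cubes of a grid of side $LN^{-1/d}$ that meet $\{|x|\le R\}$. Then $\limsup|\mathcal B|/N\le(2R/L)^d$.

Apply Theorem 3.7 with $\ell=1$ and $t=\sqrt N$. By the Borel–Cantelli lemma, almost surely, for every choice of $L,R,M$, inequality (7) holds for all but finitely many samples. Fix an outcome with this property at which (D) and (S) hold.

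Each cube of $\mathcal B$ is a union of $(dL)^d$ equal cubes of diameter at most $N^{-1/d}$. By the Cauchy–Schwarz inequality, $A_i(\mathcal B)=\sum_B\mu_i(B)^2$ is at most $(dL)^d$ times the $i$-th integral in (D). Thus $\sum_iA_i(\mathcal B)=o(N)$. Averaging over pairs of points in the same cube gives
$$\|f_N-f_N^{\mathcal B}\|\le2^d\sup_{|v|\le dLN^{-1/d}}\|f_N(\cdot+v)-f_N\|+\int_{|x|>R}|f_N(x)|_1\,dx.$$
The supremum is at most $dL$ times the one in (S). Therefore
$$\limsup_N\frac TN\le e_R,\qquad\text{where } e_R=\limsup_N\int_{|x|>R}|f_N(x)|_1\,dx.$$

By homogeneity, $\sum_BH(\Lambda[B])=N\int H(f_N^{\mathcal B})$. Combining (7) with the integral of (5), we obtain
$$\limsup_N\Big|\frac{\Gamma_N}N-\int H(f_N)\Big|\le C\big[M^{-\gamma}+Me_R+M(2R/L)^{d/4}\big].$$
Let $L\to\infty$, then $R\to\infty$, and then $M\to\infty$. $\square$

*Proof of Corollary 3.2.* Here $N=n+m$ and $f_N\to(f_{\mathcal X},rf_{\mathcal Y})/(1+r)$ in $L^1$. This implies (S), by continuity of translation in $L^1$. By (5), the map $f\mapsto\int H(f)$ is continuous on nonnegative $L^1$ pairs. Hence $\Gamma_{n,m}/m\to r^{-1}\int H(f_{\mathcal X},rf_{\mathcal Y})$, which is the right side of (2). $\square$

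*Proof of Corollary 3.3.* Put $\varepsilon_N=N^{-1/d}/\delta_N$, which tends to zero. Each integral in (D) equals $P(|\eta-\eta'|\le\varepsilon_N)$ for two independent noise variables, and so tends to zero. If $\kappa$ is the noise density, the supremum in (S) is at most $\sup_{|v|\le\varepsilon_N}\|\kappa(\cdot+v)-\kappa\|$, which also tends to zero. The second part of (S) holds because the centers and the $\delta_N$ are bounded. $\square$

## 4 SLLN for Stationary Ergodic Data

Let $(X_i,Y_i)_{i\in\mathbf Z}$ be a stationary sequence in $\mathbf R^d\times\mathbf R^d$, and form $\Gamma_{n,m}$ from $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$. The two classes may depend on each other.

Put $\mathcal G_i=\sigma((X_j,Y_j):j\le i)$. Take the conditional law of $X_k$ given $\mathcal G_0$ and the conditional law of $Y_k$ given $\mathcal G_0$. Let $s_k$ be the expected sum of the masses of their singular parts with respect to Lebesgue measure.

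**Theorem 4.1.** *Suppose the sequence is stationary and ergodic, with marginal densities $f_{\mathcal X}$ and $f_{\mathcal Y}$. Suppose that all the points $X_i,Y_j$ are almost surely distinct, and that $s_k\to0$. If $m/n\to r\in(0,\infty)$, then (2) holds.*

*In particular, (2) holds for every stationary ergodic sequence in which $(X_1,Y_1)$ has a conditional density given $\mathcal G_0$.*

*Proof.* Fix an integer $q\ge1$, a number $M\ge1$, and a finite family $\mathcal B$ of disjoint cubes. Let batch $b$ consist of the sample points with indices in $((b-1)q,bq]$. Thus $\ell=2q$, $N=\lceil\max(n,m)/q\rceil$ and $\mathcal F_b=\mathcal G_{bq}$.

For $i$ in the $b$-th block of indices, let $\pi_i$ and $\pi_i'$ be the conditional laws of $X_i$ and $Y_i$ given $\mathcal F_{b-1}$. Let $A_b^*$ be the value of $A_b(\mathcal B)$ when all $2q$ points of the block are included. Put
$$\tau_b=A_b^*+\sum_{(b-1)q<i\le bq}\Big(\|\pi_i-\pi_i^{\mathcal B}\|+\|\pi_i'-(\pi_i')^{\mathcal B}\|\Big).$$
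Then $T\le\sum_{b\le N}\tau_b$. The sequence $(\tau_b)$ is bounded and stationary. By Birkhoff's theorem, its averages converge almost surely to a random variable with mean $E\tau_1$.

For $B\in\mathcal B$, the sum $\sum_{i\le n}(I_{\{X_i\in B\}}-\pi_i(B))$ is, apart from an incomplete last block, a martingale with bounded increments. It is therefore $o(n)$ almost surely, and the same is true for class $\mathcal Y$. With $f=(f_{\mathcal X},rf_{\mathcal Y})$, ergodicity now gives $\Lambda[B]/n\to\int_Bf$ almost surely.

Let
$$\Delta=\limsup_n\Big|\frac{\Gamma_{n,m}}n-\int H(f)\Big|.$$
Theorem 3.7 with $t=\sqrt n$ and the Borel–Cantelli lemma yield
$$E\Delta\le C(1+r)\Big(M^{-\gamma}+\frac{M\,E\tau_1}{q}\Big)+\Big|\int H(f^{\mathcal B})-\int H(f)\Big|. \tag{8}$$

Take $\mathcal B$ to be the dyadic cubes of side $2^{-j}$ in $[-j,j)^d$, and let $j\to\infty$. The last term of (8) tends to zero by (5). If $\pi$ is a finite measure on $\mathbf R^d$ with singular part $\pi_s$, then
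$$\limsup_j\|\pi-\pi^{\mathcal B}\|\le2\|\pi_s\|,$$
$$\limsup_j\sum_B\pi(B)\min\{1,\pi(B)\}\le\int\min\{1,\pi(\{x\})\}\,\pi(dx)\le\|\pi_s\|.$$
Since the points are distinct, the probability that two points of the first block share a cube tends to zero. All the quantities involved are bounded for fixed $q$, so
$$\limsup_jE\tau_1\le3(s_1+\dots+s_q).$$
Letting $q\to\infty$ and then $M\to\infty$ in (8) gives $E\Delta=0$, which proves (2).

For the last assertion, a conditional density for $(X_1,Y_1)$ implies that the marginals have densities, that the points are distinct, and that every $s_k$ is zero. $\square$

Theorem 4.1 applies to any stationary ergodic signal observed with independent additive i.i.d. noise that has a density on $\mathbf R^{2d}$. It applies to ergodic Gaussian sequences with nonsingular one-step prediction error, however long their memory.

It also applies to absolutely regular sequences with marginal densities and distinct points, at any mixing rate. Indeed, $s_k\le2\beta(k)$, where $\beta(k)$ is the coefficient of absolute regularity.

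## 5 Sharpness of the Hypotheses

The first result shows that neither the density bound $o(N)$ nor the noise scale $N^{-1/d}$ can be improved.

**Theorem 5.1.** *Let $d\ge1$.*

*(a) For every $\varepsilon>0$, there are samples of independent points, with a fixed class ratio, such that $f_N$ does not depend on $N$, $|p_i|_1\le\varepsilon N$ for all $i$, and (1) fails even in probability.*

*(b) In Corollary 3.3, suppose the noise is supported in the unit ball and $\liminf N\delta_N^d<\infty$. Then (1) fails for some deterministic choice of centers and labels.*

*Proof.* (a) Fix an integer $k$ and put $a=k^{-d}$. In $[0,jk)^d$, place one uniform $\mathcal Y$ point in each cube of the unit grid, and one uniform $\mathcal X$ point in each cube of the grid of side $k$, all independently. Thus $n=am$, and every covering radius is at most $\sqrt d$.

An $\mathcal X$ point with no other $\mathcal X$ point within distance $\sqrt d$ belongs to every dominating set. To have such a neighbor, it must lie within $\sqrt d$ of the boundary of its own cube, which has probability at most $C/k$. Given its position, such a neighbor exists with probability at most $Ca$. Hence
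$$E\Gamma/m\ge a-Ca^2/k.$$

On the other hand, with probability at least $ca^2$, the configuration $\Pi_{(a,1)}$ has no $\mathcal Y$ point and exactly two $\mathcal X$ points, both within $1/8$ of the center of the unit cube. In that case $\varphi^+=1$. Therefore
$$H(a,1)\le h^+(a,1)\le a-ca^2.$$

Choose $k>C/c$, rescale $[0,jk)^d$ to a fixed cube of volume $1/\varepsilon$, and let $j\to\infty$. Then $f_N$ is fixed, $|p_i|_1\le\varepsilon N$, and $N\int H(f_N)=mH(a,1)$. The left side of (1) is bounded, and its mean stays above a positive constant.

(b) Along a subsequence, $\delta_N\le\theta N^{-1/d}$ for some constant $\theta\ge1$. Put $s=100\,\theta N^{-1/d}$, and call the points of $s\mathbf Z^d\cap[0,1]^d$ *sites*. For large $N$, their number lies between $s^{-d}$ and $N/2$.

Cycle through the sites. At a site $z$, use the center $z$ for an $\mathcal X$ point and then $z+(s/10,0,\dots,0)$ for a $\mathcal Y$ point. The two coordinates of $f_N$ have disjoint supports, so $\int H(f_N)=0$.

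Every covering radius is at most $0.12s$, while $\mathcal X$ points from different sites are at least $0.98s$ apart. Thus $\Gamma_N\ge s^{-d}=N/(100\,\theta)^d$ along the subsequence. $\square$

A variant of (b) shows that the first part of (S) cannot be omitted. Take $\theta=1$, $\delta_N=N^{-1/d}$ and uniform noise on the unit ball. Alternate the labels, but choose each site uniformly at random as part of the draw. The conditional densities are now uniformly bounded, so (D) holds, and they have a common bounded support. Still $\int H(f_N)=0$, while $\Gamma_N$ is at least the number of sites receiving both labels, whose mean is at least $cN$.

Finally, the condition $s_k\to0$ cannot be omitted from Theorem 4.1. The construction adapts the idea of Arlotto and Steele [1] of creating near-duplicate points at a sequence of scales.

**Theorem 5.2.** *For every $d\ge1$ and $r\in(0,\infty)$, there is a stationary ergodic sequence with almost surely distinct points and uniform marginals on $[0,1]^d$ such that*
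$$\liminf_n\frac{\Gamma_{n,\lfloor rn\rfloor}}{n}=0\quad a.s.$$
*Since $g_d(r)>0$, the law (2) fails for this sequence.*

*Proof.* Let the $Y_i$ be independent and uniform, and independent of the $X_i$. We specify the binary digits of $X_i$, with $d$ digits at each level. The levels are divided into consecutive, mutually independent groups.

Each odd-numbered group has one level, whose digits are fair and independent over coordinates and times. These groups make the $X_i$ distinct.

Suppose $J$ levels precede group $2k$, and put $n_k=4^k2^{dJ}$. Let $(U_i)$ be a stationary Markov chain on $[0,1]^d$ that is resampled uniformly with probability $1/n_k$ at each step, and otherwise does not move. Group $2k$ consists of the first $J'$ levels of $U_i$, where $J'$ is chosen below.

Let $\tilde X_i$ have the first $J$ levels of $X_i$, followed by all the levels of $U_i$. The expected number of distinct values among $\tilde X_1,\dots,\tilde X_{n_k}$ is at most $2\cdot2^{dJ}$. By Markov's inequality, this number is at most $2^{-k}n_k$ with probability at least $1-2^{1-k}$.

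Choose $J'$ so large that, with probability at least $1-2^{-k}$, each of these values is farther than $3\sqrt d\,2^{-J-J'}$ from every $Y_j$ with $j\le rn_k$. Points $X_i$ with the same $\tilde X_i$ lie, together with $\tilde X_i$, in one closed cube of side $2^{-J-J'}$. On the event just described, they dominate one another.

The Borel–Cantelli lemma gives $\Gamma_{n_k,\lfloor rn_k\rfloor}\le2^{-k}n_k$ for all large $k$, almost surely. Each $X_i$ has independent fair digits, so it is uniform. The whole sequence is a factor of a product of independent mixing stationary processes, so it is ergodic. $\square$

## 6 Future Research Directions

The exponents in (7) have not been optimized. In the setting of Corollary 3.3, it would be useful to know the largest error that an adaptive sampling rule can cause, as a function of $N\delta_N^d$.

The error in (1) is measured against the total sample size. When $m/n\to0$, one would like an error of order $o(m)$, which our estimates do not give. We also obtain no closed form for $g_d$ when $d\ge2$.

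Lastly, tests based on the domination number need a limiting distribution. For dependent data, the fluctuations of $\int H(f_N)$ depend on the sampling rule. A natural first question is to find conditions under which $\Gamma_N-N\int H(f_N)$, suitably centered and scaled, is asymptotically normal.
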